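\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\LWE}{\mathsf{LWE}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}\small #1\end{minipage}}\end{center}}

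\title{Hashing with Non-Periodic Single-Layer Neural Nets under LWE:\\
Multi-Collisions, Second Preimages, and Shared Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We base hash security on learning with errors (LWE) for single-layer neural nets with $n$ binary inputs, $\alpha n$ binary outputs, Gaussian weights, and rapidly oscillating activations that have \emph{no period}.

Our main result concerns the randomized oscillating activation of Benedetti et al., for which hardness was known against online algorithms. Suppose each neuron has a polynomial number $K\ge n\ln^{12}n$ of random thresholds in a sufficiently wide interval. Under LWE, for every small $\varepsilon>0$, no polynomial-time algorithm finds $n^\varepsilon$ inputs with a common output, or two colliding inputs at distance at most $n^{1-\varepsilon}$. If each weight row is shared by $\lceil\varepsilon\log_2 n\rceil$ neurons, then no polynomial-time algorithm finds any collision. Under subexponential LWE, the factors $n^\varepsilon$ become polylogarithmic and $O(\log\log n)$ neurons per row suffice.

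We also show that, under LWE, \emph{every} efficiently described step activation that averages out on intervals of length $n^{-1/2}$ makes it hard to find second preimages other than the negated input.

The reductions hide an independent random period in each row of weights. Two cases remain open: a constant number of thresholds, and single far-apart collisions when rows are not shared.
\end{abstract}

\section{Introduction}

Does a neural net need algebraic structure in order to be a provably secure hash function? The standard reductions for lattice-based hashing~\cite{Ajtai} rely on a modulus built into the function. A neural net with Gaussian weights and irregular activations has no modulus.

We work in the model of Benedetti, Bogdanov, Malatesta, M\'ezard, Perrupato, Rosen, Schwartzbach, and Zecchina~\cite{source}. The weight matrix $\mA\in\R^{m\times n}$ has independent $\mathcal N(0,1/n)$ entries, and an input $\vx\in\{\pm1\}^n$ is mapped to
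\[
f(\vx)=\bigl(\varphi_1((\mA\vx)_1),\ldots,\varphi_m((\mA\vx)_m)\bigr).
\]
Their candidate hash function uses the \emph{randomized oscillating activation}
\begin{equation}\label{eq:act}
\varphi(s)=\prod_{j=1}^K\sign(s-\theta_j),\qquad \theta_1,\ldots,\theta_K\ \text{independent and uniform in }[-\kappa,\kappa],
\end{equation}
with fresh thresholds for each neuron. All weights and thresholds are public. For suitable constants $K$ and $\kappa$, they prove an overlap gap property and deduce that online algorithms cannot find extensive collisions. They ask for guarantees against wider classes of algorithms, naming spectral, algebraic, lattice-based, and quantum ones.

We give guarantees against all efficient algorithms when $K$ is polynomially large, assuming that LWE is hard. Three security notions appear.
\begin{itemize}
\item \emph{Target collision resistance.} For an input fixed before the function is drawn, it is hard to find a second preimage. This suffices for digital signatures~\cite{NY}.
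\item \emph{Multi-collision resistance.} It is hard to find $t$ distinct inputs with a common output, where all $t$ are chosen after seeing the function~\cite{BDRV,BKP,KNY}.
\item \emph{Collision resistance.} This is the case $t=2$.
\end{itemize}
The standard and subexponential LWE assumptions are stated in Section~\ref{sec:prelim}. The standard one follows from the worst-case quantum hardness of approximating lattice problems within polynomial factors~\cite{Regev}. Our reductions run the attacker once, so all results extend to quantum attackers if LWE is hard for them.

\subsection{A Lattice Perspective}

An earlier paper of Benedetti et al.~\cite{swp} studies the periodic square-wave activation. It notes the resemblance to Ajtai's function, and suggests that hardness should depend on how often the activation changes sign, whether or not it does so periodically. Its evidence comes from overlap gaps and experiments.

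The closest reductions we know concern the linear map $\mA$. Vafa and Vaikuntanathan~\cite{VV} reduce worst-case lattice problems to finding $\vx$ with $\mA\vx$ very short, when $n$ is polynomially larger than $m$. Bogdanov, Rosen, Vafa, and Vaikuntanathan~\cite{BRVV} use hardness of this kind to hash with rounded Gaussian projections; see also~\cite{BRV}. There a collision forces $\mA\vx$ and $\mA\vy$ to be close. Under~\eqref{eq:act} it does not: two distant pre-activations give the same bit about half of the time.

We borrow two tools. One is the lossy mode of LWE~\cite{GKPV,AKPW}, together with the principle that lossiness yields collision resistance~\cite{PW}. The other is the lifting of uniform residues to Gaussians, used in work on continuous LWE and perceptrons~\cite{BRST,GVV,VV}. These tools control pre-activations only modulo a period. Our contribution is to apply them to a function that has no period, by letting the reduction draw secret periods at random. The averaging is in the spirit of Siegel's mean value theorem~\cite{Siegel} and of random Fourier features~\cite{RR}.

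\subsection{Result I: Collisions for Randomized Oscillating Activations}

We allow each weight row to feed $b\ge1$ neurons, each with its own thresholds. The output then has $bm$ bits. The case $b=1$ is the net of~\cite{source}.

\begin{theorem}[Hardness of Collision Finding]\label{thm:intro1}
Assume standard LWE. Fix $\alpha\in(0,1)$ and $0<\varepsilon\le\alpha/100$. Consider the net with activation~\eqref{eq:act}, with $b$ neurons on each of $m=\lfloor\alpha n/b\rfloor$ rows, and with
\[
400\,b/\alpha\le\kappa^2\le\ln^2n,\qquad n\ln^{12}n\le K\le n^{O(1)}.
\]
Every polynomial-time algorithm has negligible probability of finding
\begin{enumerate}
\item $\lceil n^\varepsilon\rceil$ distinct inputs with a common output, when $b=1$;
\item a collision at Hamming distance at most $n^{1-\varepsilon}$, when $b=1$;
\item any collision, when $b=\lceil\varepsilon\log_2n\rceil$.
\end{enumerate}
Under subexponential LWE there is a constant $C$ for which the three statements hold with $\lceil\ln^Cn\rceil$ inputs, distance $n/\ln^Cn$, and $b=\lceil C\log_2\ln n\rceil$, respectively.
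\end{theorem}

Part 3 gives a collision-resistant hash function from $n$ bits to at most $\alpha n$ bits, with no error-correcting code on the input. The sharing is too mild to pin down a pre-activation: a row has only $2^b$ output values, and its thresholds cut the line into more than $K$ intervals. For small $\alpha$ and $b=1$, a width $\kappa=\Omega(1/\sqrt\alpha)$ is necessary for collision resistance, by the positive-tail algorithm of~\cite{source}.

The three parts are instances of one tradeoff, Theorem~\ref{thm:main}. Roughly, if LWE is hard in dimension $d$, then it is hard to find $t$ colliding inputs at pairwise distance at most $\Delta$ whenever
\begin{equation}\label{eq:tradeoff}
t\cdot2^b\cdot\sqrt{n/\Delta}\ \ge\ d\ln^7n.
\end{equation}

\subsection{Result II: Second Preimages for All Locally Balanced Activations}

For second preimages the activation need not be random. Call a step function $\varphi:\R\to\{\pm1\}$ \emph{locally balanced} if
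\begin{equation}\label{eq:balanced}
\Bigl|\int_I\varphi\Bigr|\le\frac{1}{\sqrt n\,\ln^3n}
\qquad\text{for every interval }I\subseteq[-\kappa/2,\kappa/2]\text{ of length at most }\frac1{\sqrt n}.
\end{equation}
In words, $\varphi$ averages out at the scale of a single weight.

\begin{theorem}[Hardness of Second Preimages]\label{thm:intro2}
Assume standard LWE. Fix $\alpha\in(0,1)$ and $\kappa\ge20/\sqrt\alpha$, and let $m=\lfloor\alpha n\rfloor$. Let $\varphi_1,\ldots,\varphi_m$ be any efficiently generated, locally balanced activations with polynomially many jumps, chosen independently of $\mA$. For a target $\vx$ chosen before $\mA$, every polynomial-time algorithm has negligible probability of finding $\vy\ne\pm\vx$ with $f(\vy)=f(\vx)$.

The activation~\eqref{eq:act} qualifies when $\sqrt n\ln^{12}n\le K\le n^{O(1)}$, and for it the conclusion holds for all $\vy\neq\vx$.
\end{theorem}

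In general $-\vx$ must be excluded, since the activations may be even. The theorem confirms the suggestion of~\cite{swp} for second preimages at frequencies slightly above $\sqrt n$.

\subsection{The Remaining Cases}

We do not prove full collision resistance for unshared rows. The choice $t=2$, $b=1$, $\Delta=\Theta(n)$ misses~\eqref{eq:tradeoff}, by a polylogarithmic factor under subexponential LWE. We also do not resolve the conjecture of~\cite{source}, which concerns constant $K$. Our hidden periods must be smaller than a typical weight, and the activation must oscillate faster still.

\begin{quote}
\noindent{\bf Open Question.} {\em Does LWE imply collision resistance for~\eqref{eq:act} with $b=1$, some $\alpha<1$, and some polynomial $K$?}
\end{quote}

\paragraph{Paper Organization.} Section~\ref{sec:overview} explains the argument, and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:embed} embeds LWE into Gaussian weights. Section~\ref{sec:coll} proves Theorem~\ref{thm:intro1}, and Section~\ref{sec:target} proves Theorem~\ref{thm:intro2}.

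\section{Technical Overview}\label{sec:overview}

\subsection{Hidden Periods}

The reduction draws a period $p_i$ slightly below $n^{-1/2}$ for each row, and writes its LWE challenge into the residues of the weights modulo $p_i$. The attacker is not given the periods.

If the challenge is uniform, the weights are essentially Gaussian and independent of the periods. If the challenge is an LWE instance, the $m$ residues $(\mA\vx)_i\bmod p_i$ are nearly determined by a short digest $\mC\vx\in\Z_q^d$. We therefore look for a statistic of the residues with two properties. In the uniform case, any collision should raise its mean over the periods. In the LWE case, no tuple of distinct digests should make it large, which we can show by a union bound.

\subsection{Periodic Tests for Non-Periodic Activations}

Let $h$ be the activation cut off outside a bounded window, and consider the $p$-periodic function
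\[
\sum_{u\in\Z}h(s+up).
\]
It has about $\sqrt n$ nonzero terms. Every term moves with $p$ except the term $u=0$. If $h$ oscillates quickly, averaging over $p$ removes the moving terms, up to a constant that can be subtracted, and leaves $h(s)$. So the residue of $s$ modulo a random period gives a noisy but nearly unbiased estimate of the neuron's output. This holds for \emph{every} $s$, which is what lets us handle an attacker who chooses the inputs.

Ignoring logarithms, the estimate has variance $\sqrt n$. Summing over $\Theta(n)$ rows gives a large-deviation exponent of $\sqrt n$, much more than the length of a digest. This proves Theorem~\ref{thm:intro2}.

When the attacker chooses all the inputs, the common output is not fixed in advance. We then estimate the product $h(s)h(s')$ from two residues. This has variance $n$, so one pair yields only a constant exponent. Each factor in~\eqref{eq:tradeoff} improves the count. A $t$-tuple supplies about $t^2$ pairs for only $t$ digests. A row with $b$ neurons supplies $2^b-1$ orthogonal characters. Nearby inputs have nearby pre-activations, so most noise terms can be discarded.

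The main technical step is to bound the bias of the two-variable estimate uniformly in $(s,s')$. It reduces to counting near-coincidences between two arithmetic progressions with independent random steps.

\section{Preliminaries and Definitions}\label{sec:prelim}

Throughout, $n$ is large and $L=\ln n$. A probability is \emph{negligible} if it is $n^{-\omega(1)}$, and \emph{overwhelming} if its complement is negligible. All parameters are efficiently computable from $n$. We write $\mA_i$ for the $i$th row of $\mA$, and set $\sign(0)=1$. We always assume
\begin{equation}\label{eq:standing}
40n/L\le m\le n,\qquad 300n/m\le\kappa^2\le L^2,\qquad L\le d\le n^{1/10},
\end{equation}
and we put
\[
W=[-\kappa/2,\kappa/2],\qquad p_0=\frac1{2L\sqrt n},\qquad N=\lfloor3L^2\sqrt n\rfloor.
\]
A progression with step at least $p_0$ has at most $\kappa/p_0+1\le N$ points in $W$. The variables $p,p',p_i$ are independent and uniform in $[p_0,2p_0]$.

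\begin{definition}[Learning with Errors]
Let $\mC\in\Z_q^{d\times n}$ and $\mS\in\Z_q^{m\times d}$ be uniform, and let $\mE$ have independent $\mathcal N(0,d)$ entries rounded to integers. In the \emph{lossy case}, $\mY=\mS\mC+\mE\bmod q$. In the \emph{uniform case}, $\mY\in\Z_q^{m\times n}$ is uniform and independent of $\mC$. The assumption $\LWE_d$ says that, for every prime $q=n^{O(1)}$, no $n^{O(1)}$-time algorithm given $(\mC,\mY)$ distinguishes the cases with non-negligible advantage.
\end{definition}

This matrix form follows from the single-secret form by a hybrid argument over rows. \emph{Standard LWE} is polynomial hardness for all polynomial prime moduli. It gives $\LWE_d$ with $d=\lceil n^\gamma\rceil$ for every fixed $\gamma>0$. \emph{Subexponential LWE} says that, for some $\gamma\in(0,1)$, no algorithm running in time $2^{d^\gamma}$ has advantage $2^{-d^\gamma}$ for a prime modulus $q\le2^{d^\gamma}$. It gives $\LWE_d$ with $d=\lceil L^{2/\gamma}\rceil$.

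\paragraph{Precision.} We describe the reductions in real arithmetic; $n^2$ bits of precision suffice. In both cases of the challenge, the residue of each pre-activation, and of each difference of two, has polynomially bounded density. By a union bound over all inputs, with overwhelming probability none lies within rounding error of a discontinuity of our tests. The acceptance thresholds have constant-factor slack.

\begin{lemma}[Tail Bounds]\label{lem:tails}
\leavevmode
\begin{enumerate}
\item[(a)] If $Y_1,\ldots,Y_m$ are independent, $|Y_i|\le B$, $\E Y_i^2\le V$, and $\E Y_i\le\tau/2$ for some $\tau>0$, then
$\Pr[\sum_iY_i\ge\tau m]\le\exp(-\Omega(m\min\{\tau^2/V,\tau/B\}))$.
\item[(b)] If the $\xi_c$ are independent uniform signs and $\sum_{c\ne c'}w_{cc'}^2\le v$ with $v>0$, then for $\lambda\ge2e$,
$\Pr[\,|\sum_{c\ne c'}w_{cc'}\xi_c\xi_{c'}|\ge\lambda\sqrt{2v}\,]\le e^{-\lambda/e}$.
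\item[(c)] If $X\le M$ with $M>0$, and $\tau\ge0$, then $\Pr[X\ge\tau]\ge(\E X-\tau)/M$.
\end{enumerate}
\end{lemma}

Part (a) is Bernstein's inequality~\cite{Vershynin}, part (b) follows from~\cite[Theorem 9.23]{ODonnell}, and part (c) is immediate.

\begin{lemma}[Gaussian Weights]\label{lem:weights}
With overwhelming probability, for all distinct $\vx,\vy\in\{\pm1\}^n$, at Hamming distance $D$, we have $\|\mA\vx\|_\infty\le n$, and each of the following holds for at most $m/8$ rows $i$:
\[
(\mA\vx)_i\notin W,\qquad|(\mA\vx-\mA\vy)_i|>\kappa\sqrt{D/n},\qquad|(\mA\vx-\mA\vy)_i|\le1/n.
\]
\end{lemma}
\begin{proof}
We have $\|\mA\|\le3$ with overwhelming probability~\cite{Vershynin}. Then $\|\mA\vx\|_2^2\le9n$ and $\|\mA(\vx-\vy)\|_2^2\le36D$. So each of the first two conditions holds for at most $36n/\kappa^2\le m/8$ rows. The entries of $\mA(\vx-\vy)$ are independent Gaussians of variance at least $4/n$, so each meets the third condition with probability at most $n^{-1/2}$. A union bound over differences and sets of rows gives failure probability at most $3^n2^mn^{-m/16}\le6^ne^{-2.5n}$.
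\end{proof}

\section{Hiding Periods in Gaussian Weights}\label{sec:embed}

For $u\in[0,1)$, let $\mathcal D_{u,\sigma}$ be the distribution on $u+\Z$ with mass proportional to $e^{-r^2/2\sigma^2}$ at $r$. The next lemma records the standard smoothing and convolution properties~\cite{MR,Peikert}, with a short proof.

\begin{lemma}[Lifting]\label{lem:lift}
Let $L\le\sigma\le2L$. Up to negligible statistical distance:
\begin{enumerate}
\item[(a)] If $u$ is uniform, a sample from $\mathcal D_{u,\sigma}$ has law $\mathcal N(0,\sigma^2)$.
\item[(b)] For fixed $\vx\in\{\pm1\}^n$ and independent $r_j\sim\mathcal D_{u_j,\sigma}$, the law of $\sum_jx_jr_j$ depends on $u_1,\ldots,u_n$ only through $\sum_jx_ju_j\bmod1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be the density of $\mathcal N(0,\sigma^2)$. For $|\omega|\le1/2$, Poisson summation gives
\[
\sum_{r\in u+\Z}g(r)e^{2\pi\mathrm i\omega r}=\sum_{k\in\Z}e^{2\pi\mathrm iku}e^{-2\pi^2\sigma^2(\omega-k)^2}=e^{-2\pi^2\sigma^2\omega^2}+O(e^{-\sigma^2}).
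\]
The case $\omega=0$ proves (a). It also follows that the characteristic function of $\sum_jx_jr_j$ is $e^{-2\pi^2n\sigma^2\omega^2}+O(ne^{-\sigma^2})$ on $[-1/2,1/2]$. Take two choices of $(u_j)$ with the same signed sum modulo $1$. The two laws live on the same coset of $\Z$. By Fourier inversion, their point masses differ by $O(ne^{-\sigma^2})$. Both have negligible mass outside $[-n^2,n^2]$, which proves (b).
\end{proof}

In each application we name an integer $J=n^{O(1)}$ that bounds the number of possible jumps in a row. We take $q$ to be a prime in $[n^{10}J,2n^{10}J]$ and put $\eta=2n^2/q$.

\algbox{
{\bf Algorithm} $Embed(\mY)$\\
1\quad For each row $i$, draw $p_i$ and set $\sigma_i=1/(p_i\sqrt n)\in[L,2L]$.\\
2\quad Set $\mU=(\mY+\mV)/q$, where $\mY$ is represented in $\{0,\ldots,q-1\}$ and $\mV$ is uniform in $[0,1)^{m\times n}$.\\
3\quad Draw $r_{ij}\sim\mathcal D_{U_{ij},\sigma_i}$ independently, and set $A_{ij}=p_ir_{ij}$.\\
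{\bf Output} $\mA$ and $\vp=(p_1,\ldots,p_m)$.}

In the lossy case, define the \emph{ideal residue} of $\vz\in\Z_q^d$ in row $i$ by
\[
w_i(\vz)=p_i\langle\mS_i,\vz\rangle/q\ \in\ \R/p_i\Z.
\]

\begin{lemma}[Embedding]\label{lem:embed}
\leavevmode
\begin{enumerate}
\item[(a)] In the uniform case, up to negligible statistical distance, $\mA,\vp,\mC$ are independent and $\mA$ has independent $\mathcal N(0,1/n)$ entries.
\item[(b)] In the lossy case, with overwhelming probability, $(\mA\vx)_i$ is within $\eta p_i$ of $w_i(\mC\vx)$ modulo $p_i$, for all $i$ and all $\vx\in\{\pm1\}^n$.
\item[(c)] For fixed $p_i$ and $\vz\ne0$, the residue $w_i(\vz)$ is uniform on $q$ equally spaced points. It lies within $\delta p_i$ of a given point with probability at most $2\delta+1/q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{lem:lift}(a) to each entry with $\vp$ fixed. For (b), since $\vx$ is integral,
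\begin{equation}\label{eq:residue}
\frac{(\mA\vx)_i}{p_i}\equiv\langle\mU_i,\vx\rangle\equiv\frac{\langle\mS_i,\mC\vx\rangle+\langle\mE_i+\mV_i,\vx\rangle}{q}\pmod1,
\end{equation}
and all entries of $\mE$ have magnitude at most $n$ with overwhelming probability. Part (c) holds because $q$ is prime.
\end{proof}

We also need the average position of the points of a random progression.

\begin{lemma}[Random Progressions]\label{lem:density}
For integers $j\ge0$ let $\lambda_j=\sum_{j/2<u\le j}1/u$, and set $\mu(r)=\lambda_j/p_0$ when $jp_0<|r|<(j+1)p_0$. For every bounded, measurable, compactly supported $g$,
\[
\E_p\sum_{u\ne0}g(up)=\int g(r)\mu(r)\,dr.
\]
Moreover, $0\le\lambda_j\le1$ and $|\lambda_j-\ln2|\le1/(j+1)$. In particular, an interval $I$ contains a nonzero multiple of $p$ with probability at most $|I|/p_0$.
\end{lemma}
\begin{proof}
For $u\ge1$, the variable $up$ has density $1/(up_0)$ on $[up_0,2up_0]$. This interval covers $(jp_0,(j+1)p_0)$ if $j/2<u\le j$, and misses it otherwise. Negative $u$ are symmetric. Finally, $\lambda_j=\sum_{k=1}^j(-1)^{k+1}/k$ is a partial sum of the alternating series for $\ln2$.
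\end{proof}

\section{Hardness of Finding Collisions}\label{sec:coll}

In this section each $\varphi_i:\R\to\{\pm1\}^b$ consists of $b$ independent copies of~\eqref{eq:act}. The parity of $K$ plays no role.

\begin{theorem}[Collision Tradeoff]\label{thm:main}
Assume~\eqref{eq:standing} and $\LWE_d$. Let $nL^{12}\le K\le n^{O(1)}$, $1\le b\le\log_2n$, $2\le t\le n^{1/10}$, and $1\le\Delta\le n$. Suppose that
\[
t\,2^b\sqrt{n/\Delta}\ge dL^7.
\]
Then every polynomial-time algorithm, given the weights and thresholds, has negligible probability of finding $t$ distinct inputs with a common output and pairwise Hamming distances at most $\Delta$.
\end{theorem}

We first represent the activation by independent signs. We then construct a periodic test for equality of outputs, and finally analyze it in the two cases of the challenge.

\subsection{Independent Signs}

Set $\ell=2\kappa L^2/K$.

\begin{lemma}[Cell Representation]\label{lem:cells}
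Let $\sqrt n\le K\le n^{O(1)}$. After a negligible change in its law, the activation~\eqref{eq:act} has the following description on $W$. There are $K$ random \emph{marks}, which cut $W$ into \emph{cells} of length at most $\ell$. Given the marks, the activation takes independent uniform signs on the cells.
\end{lemma}
\begin{proof}
Draw $K$ independent uniform marks in $W$. Keep each mark as a threshold with probability $1/2$. Otherwise, use instead a uniform threshold in $[-\kappa,\kappa]\setminus W$. The thresholds then have the required law.

Given the marks, the activation flips at each mark independently with probability $1/2$. Its value on the last cell is determined by the parity of the number of thresholds to the right of $W$. Given the flips, this parity is uniform unless every mark was kept, which has probability $2^{-K}$.

A cell longer than $\ell$ contains an unmarked interval from a fixed grid of mesh $\ell/2$. This has probability at most $(2\kappa/\ell)e^{-K\ell/2\kappa}\le Ke^{-L^2}$.
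\end{proof}

We use this description from now on. Each of the $b$ copies in a row has its own marks and cells. The \emph{special points} of the row are all these marks and the two endpoints of $W$. There are at most $J=bK+2$ of them. With $\beta=\ell/p_0$, the hypothesis $K\ge nL^{12}$ gives
\begin{equation}\label{eq:beta}
\ell\le1/n,\qquad\beta\le4L^{-8}n^{-1/2},\qquad N\beta\le12L^{-6}.
\end{equation}

\subsection{A Periodic Equality Test}

Let $Q=2^b$. For $P\subseteq[b]$ and $o\in\{\pm1\}^b$, let $\chi_P(o)=\prod_{j\in P}o_j$. Define
\[
\eq(o,o')=\frac1{Q-1}\sum_{P\ne\emptyset}\chi_P(o)\chi_P(o').
\]
Then $\eq(o,o)=1$. For fixed $o$ and uniform $o'$, it has mean zero and variance $1/(Q-1)$.

Put $\rho=\kappa\sqrt{\Delta/n}$. Call a pair $(a,a')$ \emph{visible} if $a,a'\in W$ and $\ell<|a-a'|\le\rho$. For a row with activation $\varphi$, set
\[
F(a,a')=\mathbf1\{(a,a')\text{ is visible}\}\,\eq(\varphi(a),\varphi(a')),\qquad
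H_p(s,s')=\sum_{u,u'\in\Z}F(s+up,s'+u'p).
\]
The function $H_p$ is efficiently computable and $p$-periodic in each argument, and $|H_p|\le N^2$. It is locally constant unless, modulo $p$, either $s$ or $s'$ is a special point, or $s-s'\in\{\pm\ell,\pm\rho\}$.

We will use the following reduction to quadratic forms twice. Let $F^P$ be $F$ with $\eq(o,o')$ replaced by $\chi_P(o)\chi_P(o')$. Then $F$ is the average of fewer than $n$ functions $F^P$. Given $P$, pick $j\in P$, and condition on all marks and on the signs of all copies other than $j$. If $c(a)$ is the cell of copy $j$ containing $a$, and $\xi_c$ is the sign of cell $c$, then on $W^2$
\begin{equation}\label{eq:chaos}
F^P(a,a')=\psi(a,a')\,\xi_{c(a)}\xi_{c(a')}
\end{equation}
for a fixed $\psi$ with values in $\{0,\pm1\}$. By visibility, $\psi(a,a')=0$ when $c(a)=c(a')$. Since $\ell<p_0$, a cell contains at most one point of any progression with step $p$.

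\begin{claim}\label{cl:sup}
Let $B=2NL^2$. With overwhelming probability over $\varphi$ and $p$, we have $\sup|H_p|\le B$.
\end{claim}
\begin{proof}
Fix the marks, $p$, $s$, $s'$, and $P$. By~\eqref{eq:chaos}, the sum of $F^P$ over the two progressions is a quadratic form with no diagonal and at most $N^2$ nonzero coefficients, each $\pm1$. By Lemma~\ref{lem:tails}(b), it exceeds $B$ in magnitude with probability $e^{-\Omega(L^2)}$. The possible discontinuities cut $[0,p)^2$ into polynomially many faces, counting faces of all dimensions. These do not depend on the signs, and the sum is constant on each. A union bound over faces and over $P$ finishes the proof.
\end{proof}

The next claim says that two random progressions rarely come close.

\begin{claim}\label{cl:coinc}
Let $M$ be the number of pairs $(u,v)\in[N]^2$ with $|up-vp'|\le2\ell$. Then
\[
\E_{p,p'}M^2\le16\beta N(1+\ln N).
\]
\end{claim}
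\begin{proof}
If $(u,v)$ and $(u',v')$ are both counted, then by~\eqref{eq:beta},
\[
p\,|uv'-u'v|=|v'(up-vp')-v(u'p-v'p')|\le4N\ell<p_0.
\]
Hence $uv'=u'v$. The counted pairs are therefore distinct multiples of one primitive pair, and their greatest common divisors are distinct. These divisors sum to at least $M^2/2$. A given pair is counted with probability at most $4\beta/\max(u,v)$. Thus
\[
\E M^2\le8\beta\sum_{u,v\le N}\frac{\gcd(u,v)}{\max(u,v)}
\le8\beta\sum_{g\le N}\ \sum_{u,v\le N/g}\frac1{\max(u,v)}
\le8\beta\sum_{g\le N}\frac{2N}g.\qedhere
\]
\end{proof}

\begin{lemma}[Uniformly Small Bias]\label{lem:bias}
With overwhelming probability over $\varphi$, simultaneously for all $s,s'\in[-n,n]$,
\[
\bigl|\E_pH_p(s,s')-F(s,s')\bigr|\le1/8.
\]
\end{lemma}
\begin{proof}
It suffices to prove the same bound, for each nonempty $P$, on
\[
R(s,s')=\E_p\sum_{(u,u')\ne(0,0)}F^P(s+up,s'+u'p).
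\]

\emph{A fixed point.} Fix $(s,s')$ and condition as in~\eqref{eq:chaos}. Say that $p$ \emph{hits} the pair of cells $(c,c')$ if $s+up\in c$ and $s'+u'p\in c'$ for some $(u,u')\ne(0,0)$. Such a pair $(u,u')$ is unique. Hence
\[
R(s,s')=\sum_{c\ne c'}w_{cc'}\xi_c\xi_{c'},\qquad|w_{cc'}|\le\Pr_p[p\text{ hits }(c,c')].
\]
So $\sum w_{cc'}^2\le\E_{p,p'}Z$, where $Z$ counts the pairs of cells hit by both $p$ and $p'$.

Let $\nu(s)$ count the cells that meet both $s+p\Z$ and $s+p'\Z$. We claim that $\nu(s)\le1+M$. Compare the leftmost such cell with any other one. The two points of the first progression differ by $up$, and those of the second by $vp'$, where $u,v\in[N]$ and $|up-vp'|\le2\ell$. Different cells give different values of $u$, which proves the claim.

Suppose that $s,s'\in W$. The pair $(c(s),c(s'))$ is counted in $\nu(s)\nu(s')$ but is never hit. Therefore $Z\le(1+M)^2-1\le3M^2$.

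Suppose instead that one of the points, say $s$, lies outside $W$. Then
\[
Z\le\nu(s)\nu(s')\le\mathbf1\{\nu(s)\ge1\}+3M^2.
\]
Given $p$, at most $N$ cells meet $s+p\Z$. None contains $s$, so by Lemma~\ref{lem:density} each meets $s+p'\Z$ with probability at most $\beta$. Thus $\Pr[\nu(s)\ge1]\le N\beta$.

In both cases, Claim~\ref{cl:coinc} and~\eqref{eq:beta} give $\E Z=O(N\beta L)=O(L^{-5})$. By Lemma~\ref{lem:tails}(b),
\begin{equation}\label{eq:point}
\Pr\bigl[|R(s,s')|>1/16\bigr]\le e^{-\Omega(L^{5/2})}.
\end{equation}

\emph{All points.} Cut $[-n,n]^2$ along a square grid of mesh $\delta$, along the lines on which $s$ or $s'$ is a special point, and along the four lines $s-s'\in\{\pm\ell,\pm\rho\}$. Consider $(s,s')$ and another point in the same face of this arrangement. The sums inside the expectation defining $R$ agree term by term at these two points, unless for some integer $u\ne0$,
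\begin{itemize}
\item $s+up$ or $s'+up$ is within $\delta$ of a special point, or
\item $s-s'+up$ is within $2\delta$ of $\{\pm\ell,\pm\rho\}$.
\end{itemize}
By Lemma~\ref{lem:density}, this has probability at most $(4J+16)\delta/p_0$. Each sum has magnitude at most $N^2$. So for a suitable $\delta=n^{-O(1)}$, the function $R$ varies by at most $1/16$ on each face. There are polynomially many faces, and they depend only on the marks. Apply~\eqref{eq:point} to one point of each.
\end{proof}

\subsection{The Reduction}

Write $H_i$ for the test built from $\varphi_i$ and $p_i$, and let $T=\binom t2$.

\algbox{
{\bf Algorithm} $Distinguish(\mC,\mY)$\\
1\quad Compute $(\mA,\vp)=Embed(\mY)$, and draw the thresholds independently.\\
2\quad Run the attacker on $\mA$ and the thresholds, obtaining $\vx^1,\ldots,\vx^t\in\{\pm1\}^n$.\\
3\quad Reject unless $\mC\vx^1,\ldots,\mC\vx^t$ are distinct and nonzero in $\Z_q^d$.\\
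4\quad Accept if and only if $\ \Gamma:=\sum_{i=1}^m\sum_{k<l}H_i\bigl((\mA\vx^k)_i,(\mA\vx^l)_i\bigr)\ge Tm/4$.}

\begin{claim}\label{cl:uniform}
If the attacker succeeds with probability $\pi_{\rm succ}$, then in the uniform case $Distinguish$ accepts with probability at least $\pi_{\rm succ}/(16N^2)-n^{-\omega(1)}$.
\end{claim}
\begin{proof}
By Lemma~\ref{lem:embed}(a), we may assume that the attacker's input has the correct law, and that $\vp$ and $\mC$ are independent of each other and of its input and output. Fix a successful run in which Lemma~\ref{lem:weights} holds and Lemma~\ref{lem:bias} holds for every row.

For each $k<l$, the pair $((\mA\vx^k)_i,(\mA\vx^l)_i)$ is visible in at least $m-4(m/8)=m/2$ rows. In these rows $F$ equals $1$, because the outputs agree. In all other rows $F$ equals $0$. Hence
\[
\E_{\vp}\Gamma\ge T(m/2-m/8)=3Tm/8.
\]
Since $\Gamma\le TmN^2$, Lemma~\ref{lem:tails}(c) shows that $\Gamma\ge Tm/4$ with probability at least $1/(8N^2)$. The inputs are distinct and nonzero modulo $q$. So, independently, step 3 rejects with probability at most $t^2q^{-d}\le1/2$.
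\end{proof}

\begin{claim}\label{cl:lossy}
In the lossy case $Distinguish$ accepts with negligible probability, even if the attacker is unbounded.
\end{claim}
\begin{proof}
Fix distinct nonzero $\vz^1,\ldots,\vz^t\in\Z_q^d$. Write $w_i^k=w_i(\vz^k)$ and
\[
X_i=\sum_{k<l}H_i(w_i^k,w_i^l).
\]
Measuring distances modulo $p_i$, call row $i$
\begin{itemize}
\item \emph{bounded} if $\sup|H_i|\le B$;
\item \emph{clean} if each $w_i^k$ is farther than $\eta p_i$ from all special points, and each $w_i^k-w_i^l$ with $k<l$ is farther than $2\eta p_i$ from $\{\pm\ell,\pm\rho\}$;
\item \emph{separated} if the $w_i^k$ are at pairwise distance greater than $\ell$.
\end{itemize}
Since $w_i^k-w_i^l=w_i(\vz^k-\vz^l)$, Lemma~\ref{lem:embed}(c) gives
\begin{equation}\label{eq:rare}
\Pr[\text{not clean}]\le(tJ+4T)(4\eta+1/q)\le n^{-7},\qquad\Pr[\text{not separated}]\le T(2\beta+1/q).
\end{equation}
Define $Y_i=X_i$ if the row is bounded and clean, $Y_i=TB$ if it is bounded but not clean, and $Y_i=0$ if it is not bounded. Then $|Y_i|\le TB$. The $Y_i$ are independent, because $Y_i$ depends only on $\mS_i$, $p_i$, and the marks and signs of row $i$.

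Consider the event that all rows are bounded and Lemma~\ref{lem:embed}(b) holds. It has overwhelming probability by Claim~\ref{cl:sup}, and it does not involve the $\vz^k$. On this event, any inputs with $\mC\vx^k=\vz^k$ satisfy $\Gamma\le\sum_iY_i$. Indeed, in a clean row the passage from ideal to actual residues crosses no discontinuity of $H_i$. It remains to bound the tail of $\sum_iY_i$ and sum over the $\vz^k$.

\emph{The mean.} The residues are independent of the activations. The two points of a visible pair lie in different cells of every copy, so $\E X_i=0$. We have $Y_i=X_i$ except with probability $2n^{-7}$, and always $|Y_i-X_i|\le T(B+N^2)$. Thus $\E Y_i=o(1)\le T/8$.

\emph{The second moment.} Condition on $p_i$ and the residues, and suppose the row is separated. The points of the $t$ progressions in $W$ are then at pairwise distance greater than $\ell$. So their outputs are independent and uniform in $\{\pm1\}^b$. The variable $X_i$ is a sum of values of $\eq$ over distinct unordered pairs of these points, and these values are uncorrelated. For each $k<l$, the number of visible pairs is at most
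\[
N(2\rho/p_0+1)\le15L^4\sqrt{n\Delta}.
\]
By~\eqref{eq:beta} and~\eqref{eq:rare}, the row fails to be both clean and separated with probability at most $Tn^{-1/2}$. Therefore
\[
\E Y_i^2\le\frac{15TL^4\sqrt{n\Delta}}{Q-1}+Tn^{-1/2}(TB)^2
=O\Bigl(\frac{TL^4\sqrt{n\Delta}}Q+T^3L^8\sqrt n\Bigr).
\]

\emph{The tail.} Apply Lemma~\ref{lem:tails}(a) with $\tau=T/4$, using $m\ge n/L$ and $T=\Theta(t^2)$. We get $\Pr[\sum_iY_i\ge Tm/4]\le e^{-\Omega(\Lambda)}$, where
\[
\Lambda=\min\Bigl\{\frac{t^2Q\sqrt{n/\Delta}}{L^5},\ \frac{\sqrt n}{t^2L^9},\ \frac{\sqrt n}{L^5}\Bigr\}\ge tdL^2.
\]
The bound on the first term is the hypothesis of Theorem~\ref{thm:main}. The other two follow from $t,d\le n^{1/10}$. There are at most $q^{td}=e^{O(tdL)}$ choices of $\vz^1,\ldots,\vz^t$, so a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Claims~\ref{cl:uniform} and~\ref{cl:lossy}, an efficient attacker with non-negligible success probability gives an efficient distinguisher with non-negligible advantage. This contradicts $\LWE_d$.
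\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro1}]
In all cases $b\le\alpha L/50$ for large $n$. Hence $m\ge40n/L$, and also $300n/m\le400b/\alpha\le\kappa^2$, as~\eqref{eq:standing} requires. Under standard LWE take $d=\lceil n^{\varepsilon/4}\rceil$. Apply Theorem~\ref{thm:main} with $(t,\Delta)$ equal to $(\lceil n^\varepsilon\rceil,n)$, $(2,n^{1-\varepsilon})$, and $(2,n)$, respectively. Each time $t2^b\sqrt{n/\Delta}\ge n^{\varepsilon/2}\ge dL^7$. Under subexponential LWE take $d=\lceil L^{2/\gamma}\rceil$ and $C=4/\gamma+16$. Each time the product is at least $L^{C/2}\ge dL^7$.
\end{proof}

\section{Hardness of Finding Second Preimages}\label{sec:target}

We now take $b=1$ and allow the activations to be fixed functions. The averaging over signs is no longer available. Local balance will control the bias, and Parseval's identity will control the variance.

\begin{theorem}[Second Preimages]\label{thm:target}
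Assume~\eqref{eq:standing} and $\LWE_d$. Suppose a polynomial-time attacker first outputs $\vx\in\{\pm1\}^n$ and locally balanced step functions $\varphi_1,\ldots,\varphi_m$, listing their jumps explicitly. It then receives $\mA$. The probability that it finds $\vy\in\{\pm1\}^n\setminus\{\pm\vx\}$ with $f(\vy)=f(\vx)$ is negligible.
\end{theorem}

For one activation $\varphi$, let $h=\varphi\cdot\mathbf1_W$, and let $J=n^{O(1)}$ bound the number of jumps of $h$ in every row. Define
\[
G_p(s)=\sum_{u\in\Z}h(s+up)-\frac1p\int h.
\]
This function is $p$-periodic and bounded by $2N$. Over one period it has mean zero and at most $J$ jumps.

\begin{claim}\label{cl:bias1}
If $\varphi$ is locally balanced, then $|\E_pG_p(s)-h(s)|=O(1/L)$ uniformly in $s\in\R$.
\end{claim}
\begin{proof}
Since $\E[1/p]=(\ln2)/p_0$, Lemma~\ref{lem:density} gives
\[
\E_pG_p(s)-h(s)=\int h(s+r)\Bigl(\mu(r)-\frac{\ln2}{p_0}\Bigr)dr.
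\]
On each of the two intervals where $jp_0<|r|<(j+1)p_0$, the bracket is a constant of magnitude at most $1/((j+1)p_0)$. By~\eqref{eq:balanced}, the integral of $h(s+r)$ over such an interval has magnitude at most $2p_0/L^2$. At most $N+1$ of the intervals meet $W-s$. The total is therefore at most $4L^{-2}\sum_{j\le N}1/(j+1)=O(1/L)$.
\end{proof}

\begin{claim}\label{cl:var1}
We have $\E_p\bigl[\frac1p\int_0^pG_p(s)^2\,ds\bigr]\le N$.
\end{claim}
\begin{proof}
Let $\hat h(\omega)=\int h(s)e^{-2\pi\mathrm i\omega s}ds$. For $k\ne0$, the $k$th Fourier coefficient of $G_p$ is $\hat h(k/p)/p$. Parseval's identity and the substitution $\omega=k/p$ show that the expectation equals
\[
\sum_{k\ne0}\frac1{p_0}\int_{p_0}^{2p_0}\frac{|\hat h(k/p)|^2}{p^2}\,dp
=\frac1{p_0}\int|\hat h(\omega)|^2\sum_{p_0|\omega|\le k\le2p_0|\omega|}\frac1k\ d\omega.
\]
For almost every $\omega$, the inner sum is $\lambda_j\le1$ with $j=\lfloor2p_0|\omega|\rfloor$. So the expression is at most $\|h\|_2^2/p_0=\kappa/p_0\le N$.
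\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
The distinguisher obtains $\vx$ and the activations, computes $(\mA,\vp)=Embed(\mY)$, gives $\mA$ to the attacker, and obtains $\vy$. Let $o_i=\varphi_i((\mA\vx)_i)$, and let $G_i$ be the function built from $\varphi_i$ and $p_i$. The distinguisher accepts if and only if $\mC\vx$ and $\mC\vy$ are linearly independent over $\Z_q$ and
\[
\Gamma:=\sum_{i=1}^mo_i\,G_i((\mA\vy)_i)\ge m/4.
\]

\emph{The uniform case.} As in Claim~\ref{cl:uniform}, fix a successful run in which Lemma~\ref{lem:weights} holds, leaving $\vp$ and $\mC$ random. In at least $7m/8$ rows we have $(\mA\vy)_i\in W$, and so $o_ih_i((\mA\vy)_i)=1$. In the other rows this product is zero. Claim~\ref{cl:bias1} gives $\E_{\vp}\Gamma\ge m/2$. By Lemma~\ref{lem:tails}(c), $\Gamma\ge m/4$ with probability at least $1/(8N)$.

Since $\vy\ne\pm\vx$ and $q$ is an odd prime, the two inputs are linearly independent modulo $q$. So $\mC\vx$ and $\mC\vy$ are independent uniform vectors, and are linearly independent with probability at least $1/2$. A non-negligible success probability thus gives a non-negligible acceptance probability.

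\emph{The lossy case.} Fix $\vx$, the activations, and $\mC$, and let $\vz=\mC\vx$. For each $\vz'$ such that $\vz,\vz'$ are linearly independent, define
\[
Y_i(\vz')=\begin{cases}2N&\text{if $w_i(\vz')$ is within $\eta p_i$ of a jump of $h_i$ modulo $p_i$},\\ o_i\,G_i(w_i(\vz'))&\text{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:embed}(b), it suffices to show that with overwhelming probability $\sum_iY_i(\vz')<m/4$ for all such $\vz'$. This event depends only on $\mS$, $\vp$, and $(o_i)$.

By Lemma~\ref{lem:lift}(b) and~\eqref{eq:residue}, we may generate $(\mA\vx)_i$ from $p_i$, $\langle\mS_i,\vz\rangle$, $\mE_i$, $\mV_i$, and fresh randomness alone. This changes the joint law of $(\mS,\vp,(o_i))$ negligibly. We make the change once, before taking any union bound. Now for each fixed $\vz'$, the value $\langle\mS_i,\vz'\rangle$ is uniform and independent of $(p_i,o_i)$. Different rows are independent.

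Add an independent uniform element of $[0,p_i/q)$ to $w_i(\vz')$, and call the result $\tilde w_i$. Given $(p_i,o_i)$, it is uniform over a period. Hence $o_iG_i(\tilde w_i)$ has mean zero, and its second moment is at most $N$ by Claim~\ref{cl:var1}. It equals $Y_i(\vz')$ except with probability at most $J(2\eta+1/q)\le n^{-7}$. Therefore
\[
\E Y_i(\vz')=o(1),\qquad\E Y_i(\vz')^2\le2N,\qquad|Y_i(\vz')|\le2N.
\]
By Lemma~\ref{lem:tails}(a), the sum reaches $m/4$ with probability at most $e^{-\Omega(m/N)}\le e^{-\Omega(\sqrt n/L^3)}$. There are at most $q^d=e^{O(n^{1/10}L)}$ vectors $\vz'$. So the acceptance probability is negligible, and a successful attacker would contradict $\LWE_d$.
\end{proof}

\begin{corollary}[Target Collision Resistance]\label{cor:target}
Assume~\eqref{eq:standing} and $\LWE_d$, and let $\sqrt nL^{12}\le K\le n^{O(1)}$. Then the net with activation~\eqref{eq:act} and $b=1$ is target collision resistant.
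\end{corollary}
\begin{proof}
Use Lemma~\ref{lem:cells}, where now $\ell\le2L^{-9}n^{-1/2}$. An interval $I\subseteq W$ of length at most $n^{-1/2}$ consists of a run of whole cells and at most two partial cells. The squared lengths of the whole cells sum to at most $\ell n^{-1/2}$. By Hoeffding's inequality and a union bound over rows and runs, with overwhelming probability all such $I$ satisfy
\[
\Bigl|\int_I\varphi_i\Bigr|\le L\sqrt{\ell n^{-1/2}}+2\ell\le L^{-3}n^{-1/2}.
\]
So the activations are locally balanced, and Theorem~\ref{thm:target} rules out $\vy\ne\pm\vx$.

It remains to rule out $\vy=-\vx$. Each row independently has $\ell<|(\mA\vx)_i|\le\kappa/2$ with probability at least $1/2$. In that case its outputs on $\vx$ and $-\vx$ come from different cells. Hence $f(\vx)=f(-\vx)$ with probability at most $(3/4)^m$.
\end{proof}

Theorem~\ref{thm:intro2} follows from Theorem~\ref{thm:target} and Corollary~\ref{cor:target} with $d=\lceil n^{1/20}\rceil$.

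\end{document}
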